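# Correct Bounds for Inference in Associative Hierarchical Networks using Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative hierarchical networks express higher order potentials through layers of auxiliary variables. The main theorem of Russell, Ladický, Kohli and Torr (2010) states that graph cut move making minimises any such network to within a factor of 4, whatever its clique size. That statement is false, so it cannot be proved at full strength. One clique of five variables defeats all of the proposed algorithms.

We give short, direct proofs of what is true. The factor 4 holds under a condition weaker than the one the original argument tacitly requires. Without any such condition, on networks with $q$ labels and a Potts base layer, range expansion has worst-case factor exactly $q-1$, for all clique sizes and depths. Each bound follows by summing the energies of a few explicit moves.

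## 1 INTRODUCTION

Move making algorithms are a standard tool for MAP inference, in part because they come with guarantees. For the Potts model, $\alpha$-expansion finds a labelling whose energy is at most twice the minimum (Boykov et al., 2001). Russell et al. (2010) studied these algorithms on Associative Hierarchical Networks (AHNs), introduced by Ladický et al. (2009). They claimed the factor

$$\max(4,2\rho) \tag{1}$$

for $\alpha$-expansion, and hence for their stronger range expansion algorithm. Here $\rho$ measures the distortion of the base layer potentials, and equals 1 for the Potts model.

Their proof reparameterises the network so that its pairwise terms become metrics, and then invokes the theorem of Boykov et al. That theorem needs non-negative unary terms, and the reparameterisation can make them negative. This gap cannot be closed, because (1) itself fails. We therefore do not prove the claim as stated. We refute it and prove two replacements.

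- **Theorem 1** gives (1) for a class of networks that includes all those whose reparameterised unary terms are non-negative. For the latter it improves 4 to 3.
- **Theorem 2** needs no such assumption. It gives range expansion the factor $\max(q-1,2\rho)$, or $q-1$ when the base layer is Potts. The factor $q-1$ is sharp, so range expansion has a general bound of 4 if and only if $q\le5$.

Neither proof uses a reparameterisation or an earlier approximation theorem. We also give a short proof of transformational optimality for range expansion, the other principal result of Russell et al.

**Outline of the paper** Sections 2 and 3 fix the notation and write the hierarchy in terms of a single kind of potential. Section 4 reviews earlier work and proves Theorem 1. Section 5 treats range moves, and section 6 gives the counterexamples. Section 7 concludes.

## 2 NOTATION

Let $\mathcal L$ be a set of $q\ge2$ labels, let $L_F$ be an additional *free* label, and put $\mathcal L^e=\mathcal L\cup\{L_F\}$. A labelling $\mathbf x$ assigns a label in $\mathcal L$ to each *base* variable and a label in $\mathcal L^e$ to each *auxiliary* variable. Its restriction to the base layer is $\mathbf x^{(1)}$. We write $\Delta(\cdot)$ for the indicator of a statement.

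For $\alpha\in\mathcal L^e$, an *$\alpha$-expansion* of $\mathbf x$ is a labelling $\mathbf z$ with $z_v\in\{x_v,\alpha\}$ for all $v$. For $\alpha\in\mathcal L$, a *range $\alpha$-expansion* is a labelling with $z_v\in\{x_v,\alpha,L_F\}$ for all $v$. An algorithm starts from an arbitrary labelling and stops at a *local minimum*, where none of its moves lowers the energy. Every expansion is a range expansion, so bounds for the first algorithm also hold for the second.

## 3 ASSOCIATIVE HIERARCHICAL NETWORKS

**Arc potentials** For an ordered pair of variables $uv$, called an *arc*, define

$$\delta_{uv}(\mathbf x)=\Delta\big(x_u\notin\{L_F,\,x_v\}\big).$$

Thus $\mathbf x$ *satisfies* the arc if $u$ is free or agrees with $v$, and otherwise *violates* it.

In an AHN, each auxiliary variable $c$ is joined to each of its children $i$, in the layer below, by the potential $k_c^i\delta_{ci}$ with $k_c^i\geq0$. Minimising over $x_c$ gives the Robust $P^n$ potential of Kohli et al. (2008).

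An edge within an auxiliary layer costs $0$ if its ends agree, $\lambda/2$ if exactly one end is free, and $\lambda$ otherwise (Russell et al., eq. 24). This is $\frac\lambda2(\delta_{uv}+\delta_{vu})$. The same expression represents a Potts edge in the base layer.

**General formulation** The energy of an AHN is therefore $E=U+A+B$, where

$$U(\mathbf x)=\sum_v\theta_v(x_v),\qquad A(\mathbf x)=\sum_{uv}w_{uv}\,\delta_{uv}(\mathbf x),\qquad B(\mathbf x)=\sum_{ij}\psi_{ij}(x_i,x_j).$$

The unary costs $\theta_v$ and the weights $w_{uv}$ are non-negative, and the $\psi_{ij}$ are metrics on edges of the base layer. Set

$$\rho=\max_{ij}\frac{\max_{a\ne b}\psi_{ij}(a,b)}{\min_{a\ne b}\psi_{ij}(a,b)},$$

with $\rho=1$ if there are no such edges. When the base layer is Potts, we may absorb it into $A$ and take $B=0$.

The higher order energy of a base labelling $\mathbf s$ is

$$E^{(1)}(\mathbf s)=\min\{E(\mathbf x):\mathbf x^{(1)}=\mathbf s\}.$$

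The two energies have the same minimum $E^*$, and $E^{(1)}(\mathbf x^{(1)})\le E(\mathbf x)$. It thus suffices to bound $E(\mathbf x)$.

## 4 INFERENCE

**Bounds for pairwise networks** Boykov et al. (2001) compare a local minimum with the moves that each copy one label class from an optimal labelling, and add the resulting inequalities. Both of our bounds use this idea. The proof of Theorem 1 is their argument, applied directly to arcs.

**Bounds for higher order networks** Gould et al. (2009) extended this type of analysis to higher order potentials; see also the erratum (Gould, 2012). For the strict $P^n$ Potts model, Dokania and Kumar (2015) record a factor proportional to the smaller of $q$ and the largest clique size.

Closest to Theorem 2 is the work of Mirzakhani and Vondrák (2015) on hypergraph labelling with colour lists, a special case of two-layer AHNs. They give a $(q-1)$-approximation and a matching conditional hardness result. Theorem 2 attains the same factor for whole hierarchies, using the range moves of Russell et al. We know of no earlier statement of it, and of no earlier correction of (1).

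### 4.1 INFERENCE WITH $\alpha$-EXPANSION

Let $d_v$ be the total weight of the arcs leaving $v$, minus the total weight of those entering it. Edges within a layer contribute nothing to $d_v$.

The reparameterisation of Russell et al. replaces $\theta_v(L_F)$ by $\theta_v(L_F)-d_v/2$. Their argument therefore requires $d_v\le2\theta_v(L_F)$, which the model does not imply. A weaker condition is enough.

**Theorem 1.** *Suppose that $d_v\le t\,\theta_v(L_F)$ for every auxiliary variable $v$, where $t\geq0$. Then every local minimum $\mathbf x$ of $\alpha$-expansion satisfies*

$$E(\mathbf x)\le\max(3,\,1+t,\,2\rho)\,E^*.$$

*In particular, (1) holds for $t=3$, and holds with 3 in place of 4 for $t=2$.*

**Proof** Let $\mathbf y$ be optimal. For each $\alpha\in\mathcal L^e$, let $\mathbf z^\alpha$ equal $\alpha$ wherever $\mathbf y$ does, and equal $\mathbf x$ elsewhere. We sum each term of $E$ over these $q+1$ expansions.

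A unary term sums to $q\,\theta_v(x_v)+\theta_v(y_v)$.

A pairwise term $f$ on $u,v$ sums to $q\,f(x_u,x_v)$ if $y_u=y_v$. Otherwise it sums to

$$(q-1)f(x_u,x_v)+f(y_u,x_v)+f(x_u,y_v).$$

For a metric, the last two terms total at most $2\rho f(y_u,y_v)$. For $f=\delta_{uv}$ they total at most $2=2\delta_{uv}(\mathbf y)$ if $y_u\ne L_F$, and at most $1$ if $y_u=L_F$.

Let $W$ be the weight of the arcs leaving the set $S=\{v:y_v=L_F\}$. Since each $E(\mathbf z^\alpha)\ge E(\mathbf x)$, we obtain

$$(q+1)E(\mathbf x)\le qE(\mathbf x)+U(\mathbf y)+2A(\mathbf y)+2\rho B(\mathbf y)+W.$$

Now $W$ equals $\sum_{v\in S}d_v$ plus the weight of the arcs entering $S$, and $\mathbf y$ violates every arc entering $S$. Hence $W\le tU(\mathbf y)+A(\mathbf y)$, and so

$$E(\mathbf x)\le(1+t)U(\mathbf y)+3A(\mathbf y)+2\rho B(\mathbf y).\qquad\square$$

The proof applies unchanged if $B$ also contains metrics on $\mathcal L^e$ between auxiliary variables, provided they are counted in $\rho$.

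## 5 RANGE MOVES AND TRANSFORMATIONAL OPTIMALITY

### 5.1 CONSTRUCTION OF THE RANGE MOVE

We first check that the best range $\alpha$-expansion $\mathbf z$ of $\mathbf x$ is found by one graph cut. The two-bit encoding follows Ishikawa (2003) and Russell et al. Put

$$a_v=\Delta(z_v=\alpha),\qquad b_v=\Delta(z_v\in\{\alpha,L_F\}).$$

The constraints are $a_v\le b_v$ for all $v$, $a_v=b_v$ in the base layer, and $b_v=1$ whenever $x_v\in\{\alpha,L_F\}$. They can be imposed by edges of infinite capacity.

Unary terms are affine in these bits, and

$$\delta_{uv}(\mathbf z)=a_u(1-a_v)+\begin{cases}(1-b_u)\,b_v&\text{if }x_u=x_v,\\ 1-b_u&\text{otherwise.}\end{cases}$$

Each product here is submodular, meaning that $f(0,0)+f(1,1)\le f(0,1)+f(1,0)$. Each metric term is submodular in $a_i,a_j$ by the triangle inequality. A sum of unary and submodular pairwise Boolean terms is minimised by one st-mincut (Kolmogorov and Zabih, 2004). Ordinary expansions are obtained by fixing or identifying some of the bits.

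### 5.2 OPTIMALITY

The term $W$ in section 4.1 arises because the free label is copied from $\mathbf y$ in a move of its own. A range move can copy it together with each other label, and $W$ then disappears.

**Theorem 2.** *Let $R=q-1$ if the base layer is Potts, and $R=\max(q-1,2\rho)$ otherwise. In any AHN, every local minimum $\mathbf x$ of range expansion satisfies $E(\mathbf x)\le R\,E^*$.*

**Proof** For any labellings $\mathbf x,\mathbf y$ and each $\alpha\in\mathcal L$, define a range $\alpha$-expansion of $\mathbf x$ by

$$z_v^\alpha=\begin{cases}\alpha&\text{if }\alpha\in\{x_v,y_v\},\\ L_F&\text{if }\alpha\notin\{x_v,y_v\}\text{ and }L_F\in\{x_v,y_v\},\\ x_v&\text{otherwise.}\end{cases}$$

We show, term by term, that

$$\sum_{\alpha\in\mathcal L}E(\mathbf z^\alpha)\le(q-1)E(\mathbf x)+R\,E(\mathbf y). \tag{2}$$

At a local minimum the left side is at least $qE(\mathbf x)$, so taking $\mathbf y$ optimal gives the theorem.

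1. *Unary terms.* We always have $z_v^\alpha\in\{x_v,y_v\}$. Both values occur: a label $l\in\mathcal L$ occurs at $\alpha=l$, and $L_F$ occurs at any $\alpha\notin\{x_v,y_v\}$. Since $q\geq2$, the sum is at most $(q-1)\big(\theta_v(x_v)+\theta_v(y_v)\big)$.

2. *Arcs.* If one of $\mathbf x,\mathbf y$ satisfies $uv$, then some $\mathbf z^\alpha$ does. Indeed, if that labelling gives $u$ and $v$ the same label $l\in\mathcal L$, so does $\mathbf z^l$. If it makes $u$ free, so does some $\mathbf z^\alpha$, by step 1.

   If both $\mathbf x$ and $\mathbf y$ satisfy $uv$, then every $\mathbf z^\alpha$ does. This is clear if $z_u^\alpha=L_F$. If $z_u^\alpha=\alpha$, then $\mathbf x$ or $\mathbf y$ gives $\alpha$ to $u$, and hence to $v$, so $z_v^\alpha=\alpha$. In the remaining case neither $x_u$ nor $y_u$ is free, so $(x_v,y_v)=(x_u,y_u)$ and $z_v^\alpha=z_u^\alpha$.

   Thus the number of $\mathbf z^\alpha$ violating the arc is at most $0$, $q-1$ or $q$, according as $\delta_{uv}(\mathbf x)+\delta_{uv}(\mathbf y)$ is $0$, $1$ or $2$. In each case it is at most $(q-1)\big(\delta_{uv}(\mathbf x)+\delta_{uv}(\mathbf y)\big)$.

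3. *Metric terms, absent in the Potts case.* On the base layer, $\mathbf z^\alpha$ equals $\alpha$ where $\mathbf y$ does, and equals $\mathbf x$ elsewhere. If $y_i=y_j$, one move pays $0$ and the others pay $\psi_{ij}(x_i,x_j)$. Otherwise two moves pay at most $\rho\,\psi_{ij}(y_i,y_j)$ each, and the others pay $\psi_{ij}(x_i,x_j)$. The sum is at most $(q-1)\psi_{ij}(x_i,x_j)+2\rho\,\psi_{ij}(y_i,y_j)$. $\square$

Every metric on two labels is Potts, so $q=2$ gives $R=1$. This recovers the result of Russell et al. that range expansion solves binary AHNs exactly.

Inequality (2) also bounds the running time. If $\mathbf x'$ is the best of the $q$ optimal range expansions of $\mathbf x$, then

$$E(\mathbf x')-RE^*\le(1-1/q)\big(E(\mathbf x)-RE^*\big).$$

With integer costs and a Potts base layer, any number of such steps exceeding $q\ln E(\mathbf x)$ therefore reaches energy at most $(q-1)E^*$.

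### 5.3 TRANSFORMATIONAL OPTIMALITY

Call $\mathbf x$ *tight* if $E(\mathbf x)=E^{(1)}(\mathbf x^{(1)})$. An algorithm is *transformationally optimal* if the labellings it proposes are tight.

A network is *hierarchically consistent* if freeing an auxiliary variable strictly lowers $E$ whenever its label lies in $\mathcal L$ and is shared by at most half of its children, by weight. This is the condition that Russell et al. use, although their equation (22) prints the energy comparison in reverse. Under it, every non-free auxiliary variable of a tight labelling agrees with a strict weighted majority of its children.

**Theorem 3.** *In a hierarchically consistent AHN, let $\mathbf x$ be tight and let $\mathbf z$ be a best range $\alpha$-expansion of $\mathbf x$. Then $\mathbf z$ is tight, and $\mathbf z^{(1)}$ minimises $E^{(1)}$ over all $\alpha$-expansions of $\mathbf x^{(1)}$.*

**Proof** We use the standard uncrossing argument for cuts. Let $\mathbf s$ be an $\alpha$-expansion of $\mathbf x^{(1)}$, and let $\mathbf y$ be a tight labelling with base layer $\mathbf s$.

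If $y_v=l\notin\{\alpha,L_F\}$, then $x_v\in\{l,L_F\}$. This is immediate in the base layer. In a higher layer, if $x_v=l'\in\mathcal L$, the two strict majorities share a child $i$ with $y_i=l$ and $x_i=l'$. Induction on the layer then gives $l'=l$.

Form $\mathbf x'$ and $\mathbf y'$ by exchanging $x_v$ and $y_v$ wherever $x_v=L_F$ and $y_v\notin\{\alpha,L_F\}$. This preserves both base layers and the total unary cost. For each $l\in\mathcal L\setminus\{\alpha\}$, it replaces the sets $X_l,Y_l$ of variables labelled $l$ by $X_l\cup Y_l$ and $X_l\cap Y_l$. It leaves $X_\alpha$ and $Y_\alpha$ unchanged.

Now $A(\mathbf x)$ is the sum over $l\in\mathcal L$ of the weight of the arcs leaving $X_l$, and this weight is a submodular function of the set. Hence

$$E(\mathbf x')+E(\mathbf y')\le E(\mathbf x)+E(\mathbf y).$$

As $\mathbf x$ is tight, $E(\mathbf x')\ge E(\mathbf x)$, and so $E(\mathbf y')\le E(\mathbf y)$. But $\mathbf y'$ is a range $\alpha$-expansion of $\mathbf x$, whence $E(\mathbf z)\le E^{(1)}(\mathbf s)$. This holds for every $\mathbf s$, including $\mathbf z^{(1)}$, which proves both claims. $\square$

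A tight starting point costs one cut. By the majority property, a tight labelling whose base layer is constantly $\alpha$ uses only $\alpha$ and $L_F$. The best range $\alpha$-expansion of the all-$\alpha$ labelling is therefore tight.

## 6 EXAMPLES

Both examples have a single auxiliary variable $c$, whose children are all the base variables, and no other edges. In both, $\theta_c(l)=0$ for all $l\in\mathcal L$, and $0<\varepsilon<1$. Each is an ordinary Robust $P^n$ model, and each is hierarchically consistent.

**The bound of 4 fails, and $q-1$ is sharp** Let $q\ge3$, $n=q-1$ and $\mathcal L=\{0,1,\dots,n\}$. Take base variables $1,\dots,n$ with

$$\theta_i(i)=0,\qquad\theta_i(0)=1,\qquad\theta_i(l)=q\ \text{ otherwise}.$$

Give every arc weight $q$, and let $\theta_c(L_F)=1+\varepsilon$. The all-zero labelling $\mathbf x$ has energy $n$. Labelling each $i$ with $i$ and freeing $c$ costs only $1+\varepsilon$.

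Suppose that $\mathbf z\ne\mathbf x$ and $E(\mathbf z)\le n$. Then $\mathbf z$ violates no arc, and $z_i\in\{0,i\}$ for all $i$. If $c$ were not free, all labels would agree, forcing $\mathbf z=\mathbf x$. So $c$ is free, and

$$E(\mathbf z)=1+\varepsilon+|\{i:z_i=0\}|\le n.$$

At least two base variables have therefore left $0$, and they have taken different labels. No expansion or range expansion of $\mathbf x$ can do this. Nor can a swap or range swap, which alters $\mathbf x$ only if $0$ is one of the two labels swapped.

Thus $\mathbf x$ is a tight, strict local minimum of all four algorithms, and

$$\frac{E^{(1)}(\mathbf x^{(1)})}{E^*}\ge\frac{q-1}{1+\varepsilon}.$$

For $q=6$ and $\varepsilon=1/9$ this is $4.5$, contradicting (1). Letting $\varepsilon\to0$ shows that the factor $q-1$ in Theorem 2 cannot be lowered.

**Ordinary expansion has no bound, even with two labels** Let $\mathcal L=\{0,1\}$, and take two base variables with

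$$\theta_1(0)=0,\quad\theta_1(1)=2,\qquad\theta_2(0)=1,\quad\theta_2(1)=0.$$

Give both arcs weight $2$, and let $\theta_c(L_F)=\varepsilon$. The labelling $(x_1,x_2,x_c)=(0,0,0)$ has energy $1$. The only other labelling of energy at most $1$ is $(0,1,L_F)$, which has energy $\varepsilon$ and introduces two new labels at once. So $(0,0,0)$ is a local minimum of $\alpha$-expansion with ratio $1/\varepsilon$. Theorem 1 therefore needs some hypothesis, and Theorem 2 needs range moves.

**Other algorithms** Mirzakhani and Vondrák (2015), building on Ene and Vondrák (2014), consider a $q$-uniform hypergraph in which each vertex must take a label from a prescribed subset of $\{1,\dots,q\}$. They prove that, for fixed $q\ge3$ and $\varepsilon>0$, it is Unique-Games-hard to approximate the least number of non-monochromatic hyperedges within a factor $q-1-\varepsilon$.

This problem is a two-layer AHN. Give each of the $m$ hyperedges an auxiliary variable that costs $1$ when free and $0$ otherwise, with arcs of weight $1$ to its vertices. Charge $qm+1$ for each forbidden label. Then $E^{(1)}$ counts the non-monochromatic hyperedges of a permitted labelling, and any $(q-1)$-approximation is permitted.

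Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm or initialisation can therefore improve the constant $q-1$, or restore the bound of 4 when $q\ge6$. A proof of the conjecture has been announced (OpenAI, 2026). We have not verified it, and our theorems and examples do not depend on it.

## 7 CONCLUSION

The bound of 4 does not hold for general associative hierarchical networks. It does hold, for a Potts base layer, when the net outgoing arc weight of each auxiliary variable is at most three times the cost of freeing it. Without that restriction, the exact guarantee of range expansion is $q-1$. This factor is still independent of clique size and depth, and it follows from the single inequality (2).

## References

Y. Boykov, O. Veksler and R. Zabih (2001). Fast approximate energy minimization via graph cuts. *IEEE TPAMI* 23(11).

P. K. Dokania and M. P. Kumar (2015). Parsimonious labeling. arXiv:1507.01208.

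A. Ene and J. Vondrák (2014). Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture. *APPROX*.

S. Gould (2012). Alphabet SOUP: a framework for approximate energy minimization. Errata.

S. Gould, F. Amat and D. Koller (2009). Alphabet SOUP: a framework for approximate energy minimization. *CVPR*.

H. Ishikawa (2003). Exact optimization for Markov random fields with convex priors. *IEEE TPAMI* 25(10).

P. Kohli, Ľ. Ladický and P. H. S. Torr (2008). Robust higher order potentials for enforcing label consistency. *CVPR*.

V. Kolmogorov and R. Zabih (2004). What energy functions can be minimized via graph cuts? *IEEE TPAMI* 26(2).

Ľ. Ladický, C. Russell, P. Kohli and P. H. S. Torr (2009). Associative hierarchical CRFs for object class image segmentation. *ICCV*.

M. Mirzakhani and J. Vondrák (2015). Sperner's colorings, hypergraph labeling problems and fair division. *SODA*.

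OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

C. Russell, Ľ. Ladický, P. Kohli and P. H. S. Torr (2010). Exact and approximate inference in associative hierarchical networks using graph cuts. *UAI*. arXiv:1203.3512.
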